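# Sinkhorn projection in doubly logarithmically many passes, and an $\varepsilon^{-2}$ lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altschuler, Weed and Rigollet proved that Sinkhorn iteration scales a positive matrix to $\ell_1$ accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log(s/\ell))$ passes over its entries, where $s$ is their sum and $\ell$ their minimum. We ask which of the two factors is inherent. The second can be reduced exponentially. Annealed Sinkhorn iteration depends only doubly logarithmically on $s/\ell$, and a row-by-row variant with linear memory needs $O(\varepsilon^{-2}(\log\log(s/\ell))^2)$ passes, with no other dependence on the dimension. The first cannot be reduced in high dimension: every algorithm with near-linear memory needs $\Omega(\varepsilon^{-2})$ passes. The lower bound is unconditional and allows randomness and unlimited computation.

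## 1. Introduction

Entropic methods for optimal transport rest on one primitive. Given a positive $n\times n$ matrix $A$ and positive probability vectors $r,c$, find positive diagonal matrices $X,Y$ such that $B=XAY$ satisfies
$$\|r(B)-r\|_1+\|c(B)-c\|_1\le\varepsilon .$$
We call $B$ an *$\varepsilon$-scaling* of $A$. Altschuler, Weed and Rigollet [AWR17, Theorem 2] showed that Sinkhorn iteration finds one in $O(\varepsilon^{-2}\Lambda)$ steps, where
$$\Lambda=\log(s/\ell),\qquad s=\sum_{ij}A_{ij},\qquad \ell=\min_{ij}A_{ij}.$$
Each step reads the matrix once and keeps $O(n)$ numbers, so the method applies to matrices that are too large to store.

The parameter $\Lambda$ is at least $2\log n$. For the kernel $A=\exp(-\eta C)$ of [Cut13] it grows linearly in $\eta$, so the bound is only pseudo-polynomial in the costs. This paper studies how many passes over the matrix the problem really requires.

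**Related work.** Later analyses of Sinkhorn iteration improve the dependence on $\varepsilon$ [DGK18, Wan26], or avoid the dependence on extreme entries under density assumptions [He26]. Second-order methods [ALOW17, CMTV17] are polylogarithmic in $1/\varepsilon$, but their number of rounds is polynomial in $\Lambda$ or in $n$. The algorithms of [LSW00, RZ07] depend little or not at all on $\Lambda$, and take time far above $n^2$. In practice, large $\eta$ is reached by annealing [KY94, Sch19], whose asymptotic behavior is studied in [SGG11, Chi24].

The closest lower bounds concern semi-streaming matching, which approximate scaling solves. Assadi and Sundaresan [AS23] proved a conditional bound of $\Omega(\log(1/\varepsilon))$ passes. Liu, Naidu, Nguyen and Sundaresan [LNNS26], building on [KN24], obtained the same bound unconditionally. We know of no earlier lower bound for scaling that is polynomial in $1/\varepsilon$ and holds for all algorithms with near-linear memory.

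**Our contribution.** We first show that geometric annealing replaces $\Lambda$ by $\log n\cdot\log(\Lambda/\log n)$ in the bound of [AWR17]. We then remove the factor $\log n$ by updating the columns after every row, which gives $O(\varepsilon^{-2}\log^2\Lambda)$ passes. For polynomially bounded entries and fixed $\varepsilon$, this is $O((\log\log n)^2)$ in place of $O(\log n)$. Finally, we prove that no algorithm improves on the factor $\varepsilon^{-2}$ once $n$ is large. Most of the paper is devoted to this lower bound.

**Notation.** We write $r(P)$ and $c(P)$ for the row and column sums of $P$, and $\Delta_n$ for the simplex. Entropy $H$ and Kullback–Leibler divergence $\mathrm{KL}$ are taken entrywise. Let $\mathcal U_r$ be the set of nonnegative matrices with row sums $r$, and put
$$E(P)=\mathrm{KL}(c(P)\,\|\,c),\qquad P\in\mathcal U_r .$$
For a positive matrix $M$, let $\mathcal N(M)\in\mathcal U_r$ be obtained by rescaling its rows, and let $B_y=\mathcal N(A\,\mathrm{diag}(e^y))$. By Pinsker's inequality, $B_y$ is an $\varepsilon$-scaling whenever $E(B_y)\le\varepsilon^2/2$. We assume $n\ge2$ and $\varepsilon\le1$.

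## 2. Sinkhorn projection in few passes

In a *pass*, an algorithm reads the rows of $A$ in order. Between rows it retains only its memory, and at the end its memory must determine $X$ and $Y$. Computation is not restricted. A round of matrix-vector products takes one pass, whether it uses $A$, $A^\top$ or any entrywise function of them.

**Theorem 1.** *Algorithm 1 outputs an $\varepsilon$-scaling after $O\big(\varepsilon^{-2}\log n\cdot\log(\Lambda/\log n)\big)$ iterations, each of which takes one pass and $O(n^2)$ operations.*

**Theorem 2.** *Algorithm 2 is deterministic, stores $O(n)$ numbers, and outputs an $\varepsilon$-scaling after $O(\varepsilon^{-2}\log^2\Lambda)$ passes.*

**Theorem 3.** *There is a constant $c_*>0$ such that the following holds for infinitely many $n$ and all $\varepsilon\le c_*$. Suppose that a randomized algorithm has $n\,2^{(\log n)^{1/3}}$ bits of memory. Suppose that for uniform $r,c$ and every $n\times n$ matrix with $\Lambda\le(\log n)^{10}$, it finds an $\varepsilon$-scaling with probability at least $1/2$. Then its number of passes is at least*
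$$c_*\min\Big\{\frac1{\varepsilon^2},\ \frac{\log\log n}{\log\log\log n}\Big\}.$$

Theorems 1 and 2 are proved in Section 3. Theorem 3 relies on a construction analyzed in Section 4 and is proved in Section 5.

**Remark 1.** As in [AWR17], the upper bounds are stated in exact real arithmetic. The lower bound counts bits.

**Remark 2.** For fixed $\varepsilon$ and large $n$, Theorems 2 and 3 differ by a factor $O((\log\log n)^2)$ on these matrices. We do not know whether that factor can be removed. Theorem 3 is consistent with the methods that depend better on $\varepsilon$, since they pay at least a factor $\log n$. It concerns the scaling problem, and makes no claim about transport algorithms that avoid scaling.

## 3. Doubly logarithmic approximate projection

### 3.1 The Sinkhorn step

For $\theta\ge0$ and a positive $B\in\mathcal U_r$, define
$$\mathcal S_\theta(B)=\mathcal N\Big(\big(B_{ij}^{1+\theta}\,c_j/c_j(B)\big)_{ij}\Big).$$
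The map $\mathcal S_0$ is a classical Sinkhorn step. Part (b) below is the mirror descent analysis of Léger [Lég21]. Part (a) shows that annealing has a Lyapunov function as well.

**Lemma 1.** *Let $B\in\mathcal U_r$ be positive.*

*(a) The function $E+\theta H$ does not increase from $B$ to $\mathcal S_\theta(B)$.*

*(b) For every $P\in\mathcal U_r$ and $T\ge1$, we have $E(\mathcal S_0^T(B))\le E(P)+\mathrm{KL}(P\|B)/T$.*

*Proof.* For $Q\in\mathcal U_r$ let
$$\Phi(Q)=\sum_{ij}Q_{ij}\log\frac{Q_{ij}\,c_j(B)}{B_{ij}^{1+\theta}\,c_j}
=E(Q)+\theta H(Q)+(1+\theta)\mathrm{KL}(Q\|B)-\mathrm{KL}(c(Q)\|c(B)).$$
By data processing, $\Phi\ge E+\theta H$, with equality at $B$. Writing $B^+=\mathcal S_\theta(B)$, the first expression gives $\Phi(Q)=\Phi(B^+)+\mathrm{KL}(Q\|B^+)$. Taking $Q=B$ proves (a).

For $\theta=0$, taking $Q=P$ gives
$$E(B^+)\le E(P)+\mathrm{KL}(P\|B)-\mathrm{KL}(P\|B^+).$$
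Sum this over $T$ steps and use (a) to obtain (b). ∎

### 3.2 Annealed Sinkhorn

> **Algorithm 1.**
> 1. Set $\theta=\varepsilon^2/(8\log n)$, $N=\lceil\log_{1+\theta}(\Lambda/\log n)\rceil$ and $\beta=(1+\theta)^{-N}$.
> 2. Set $B\leftarrow\mathcal N\big((A_{ij}^{\beta})_{ij}\big)$.
> 3. Repeat $\lceil1/\theta\rceil$ times: $B\leftarrow\mathcal S_0(B)$.
> 4. Repeat $N$ times: $B\leftarrow\mathcal S_\theta(B)$. Output $B$.

*Proof of Theorem 1.* Every iterate is a diagonal scaling of an entrywise power of $A$, and the last exponent is $1$. The initial matrix satisfies $B_{ij}\ge r_ie^{-\beta\Lambda}/n\ge r_i/n^2$, so $\mathrm{KL}(rc^\top\|B)\le2\log n$. By Lemma 1(b), $E(B)\le\varepsilon^2/4$ after line 3.

Since $0\le H\le2\log n$, Lemma 1(a) shows that line 4 increases $E$ by at most $2\theta\log n=\varepsilon^2/4$, however large $N$ is. ∎

Thus the precision of the costs decouples from that of the marginals.

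**Corollary 1.** *Let $C\ge0$ and $\delta>0$. In $O\big(\varepsilon^{-2}\log n\cdot\log(2+\|C\|_\infty/\delta)\big)$ iterations, Algorithm 1 finds a plan whose marginals are within $\varepsilon$ of $(r,c)$ and whose cost is within $\delta$ of optimal for its own marginals.*

*Proof.* Take $A=\exp(-\eta C)$ with $\eta=2\log n/\delta$. A scaling of $A$ minimizes $\langle P,C\rangle-H(P)/\eta$ among plans with the same marginals [Cut13], and $0\le H\le 2\log n$. ∎

### 3.3 Row-by-row Sinkhorn

The factor $\log n$ in Theorem 1 is the range of the entropy. We avoid it by letting each row see the load placed by the rows before it. The idea comes from the multi-pass water-filling algorithm of Kapralov [Kap13]. We combine it with Frank–Wolfe weights and use it to solve a sequence of proximal problems, in the spirit of recursive regularization [All18].

> **Algorithm 2.**
> 1. Set $y=0$, $N=\lceil\log_2\Lambda\rceil$ and $T=\lceil48N/\varepsilon^2\rceil$.
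> 2. For $k=0,\dots,N-1$: set $y\leftarrow\mathrm{Refine}(y,\ 2^{-k}\Lambda T/8)$.
> 3. Apply $\mathcal S_0$ to $B_y$ a total of $\lceil4/\varepsilon^2\rceil$ times, and output the result.
>
> **Refine$(y,\lambda)$.** Let $b_i\in\Delta_n$ be row $i$ of $B_y$ divided by $r_i$. Start from $q=c$. For $t=1,\dots,T$:
> 1. Set $\rho=2/(t+1)$ and $q\leftarrow(1-\rho)q$.
> 2. For each row $i$ in turn, let $\pi_i$ minimize $\rho r_i\mathrm{KL}(\pi\|b_i)+\lambda\,\omega(q+\rho r_i\pi)$ over $\pi\in\Delta_n$, and set $q\leftarrow q+\rho r_i\pi_i$.
> 3. Set $u^t=\lambda\log(q/c)$.
>
> Return $y-\bar u$, where $\bar u=\sum_t\frac{2t}{T(T+1)}u^t$.

Here $\omega(q)=1+\sum_j(q_j\log(q_j/c_j)-q_j)$, which equals $\mathrm{KL}(q\|c)$ on $\Delta_n$. The problem solved for each row is separable and has one linear constraint. Only $y$, $q$ and the running sum for $\bar u$ are stored.

**Lemma 2.** *Let $y'=\mathrm{Refine}(y,\lambda)$. There is $P'\in\mathcal U_r$ such that, for all $P\in\mathcal U_r$,*
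$$\mathrm{KL}(P'\|B_{y'})\le\frac{4\lambda}T,\qquad E(P')\le E(P)+\frac{\mathrm{KL}(P\|B_y)}\lambda+\frac4T .$$

*Proof.* Put $\Psi(P)=\mathrm{KL}(P\|B_y)+\lambda E(P)$. Let $V=\sum_ir_iV_i$, where $V_i(u)=-\log\sum_jb_{ij}e^{-u_j}$. Each $V_i$ is concave and nondecreasing.

Consider row $i$ in pass $t$, and let $u=\lambda\log(q/c)$ just after its update. The optimality conditions give $\pi_{ij}\propto b_{ij}e^{-u_j}$. Since $q$ only grows during the pass,
$$\mathrm{KL}(\pi_i\|b_i)+\langle u,\pi_i\rangle=V_i(u)\le V_i(u^t).$$
By convexity, the update increases $\lambda\omega(q)$ by at most $\rho r_i\langle u,\pi_i\rangle$. For $q\in\Delta_n$ we also have
$$\omega((1-\rho)q)=(1-\rho)\omega(q)+(1-\rho)\log(1-\rho)+\rho\le(1-\rho)\omega(q)+\rho^2 .$$

Let $Q^t$ have rows $r_i\pi_i$. Set $P^0=rc^\top$ and $P^t=(1-\rho)P^{t-1}+\rho Q^t$, so that $q=c(P^t)$ after pass $t$. These inequalities and the convexity of $\mathrm{KL}$ give
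$$\Psi(P^t)\le(1-\rho)\Psi(P^{t-1})+\rho V(u^t)+\lambda\rho^2 .$$
Multiplying by $t(t+1)$, summing, and using the concavity of $V$, we obtain $\Psi(P^T)\le V(\bar u)+4\lambda/T$.

For every $P\in\mathcal U_r$ we have $\langle u^t,c(P)\rangle\le\lambda E(P)$, because $\mathrm{KL}(c(P)\|c(P^t))\ge0$. Hence
$$0\le \mathrm{KL}(P\|B_{y'})=\mathrm{KL}(P\|B_y)+\langle\bar u,c(P)\rangle-V(\bar u)\le\Psi(P)-V(\bar u).$$
Take $P'=P^T$. The display with $P=P'$ proves the first claim. For general $P$ it gives $\lambda E(P')\le\Psi(P')\le\Psi(P)+4\lambda/T$, which is the second. ∎

*Proof of Theorem 2.* We claim that after $k$ calls to Refine, some $P\in\mathcal U_r$ has $\mathrm{KL}(P\|B_y)\le2^{-k}\Lambda$ and $E(P)\le12k/T$. For $k=0$, take $P=rc^\top$ and use $(B_0)_{ij}\ge r_i\ell/s$. Lemma 2 gives the inductive step.

After $N$ calls, $\mathrm{KL}(P\|B_y)\le1$ and $E(P)\le\varepsilon^2/4$. By Lemma 1(b), the output has $E\le\varepsilon^2/2$. The number of passes is $NT+O(\varepsilon^{-2})$, including one to compute $\Lambda$. ∎

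## 4. Matrices whose approximate scalings are rigid

We divide the rows between two players, who hold alternate levels of a tree of pointers. The column scaling is forced to record these pointers, each level at a finer magnitude than the last. An approximate scaling can escape only by moving mass between sibling nodes of the tree. We show that these movements are controlled by the increments of supermartingales of $\ell_1$ norm $O(\varepsilon)$. Over $R$ levels they therefore add up to $O(\varepsilon\sqrt R)$, which explains the exponent $2$.

### 4.1 The construction

The building block is a variant of the Ruzsa–Szemerédi graphs of [FLN+02, GKK12]. Nesting such graphs at different sizes is an idea used in [KN24, AKNS24]. The next lemma is proved in the Appendix.

**Lemma 3.** *Let $m,b\ge2$ be integers. There is a set $Z$ with $\log_2|Z|=16b\log_2(mb)$ that has the following structure. For each* direction *$u\in[2^b]$ there are a function $h_u:Z\to[0,m)$ and a partition of $Z$ into sequences $(z^0,\dots,z^{m-1})$, called $u$-segments. For every $u$-segment and every $v\ne u$:*

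1. *$h_u(z^a)=h_u(z^0)+a$.*
2. *If $a<m-1$ and $h_v(z^a)<m-1$, then $0\le h_v(z^{a+1})-h_v(z^a)\le1/2$.*
3. *For uniform $z\in Z$, the difference $h_u(z)-h_v(z)$ lies in a given interval of length less than $1$ with probability at most $1/m$.*

Let $b$ be a sufficiently large integer, and set
$$Q=\lceil400\log_2b\rceil,\qquad L=\lfloor\log_Qb\rfloor,\qquad m=L^2,\qquad b_k=bQ^{L-k}.$$
For $1\le k\le L$, let $Z_k$ be given by Lemma 3 with parameters $m$ and $b_k$. Put $Z=Z_1\times\dots\times Z_L$ and $n=2|Z|$. Since $mb_k\le b^3$, we have $\log_2|Z_k|\le b_{k-1}/8$. Therefore
$$\sum_{l>k}\log_2|Z_l|\le b_k/7,\qquad b\le\log_2n\le b^2,\qquad m^L\le b^2. \tag{1}$$
In particular $L=\Theta(\log\log n/\log\log\log n)$. Define magnitudes
$$\tau_{L+1}=3\log n,\qquad \tau_k=m^4\tau_{k+1},\qquad \kappa_k=2m\tau_k .$$

**Tables and boxes.** The input consists of tables $F_1,\dots,F_L$. The table $F_k$ assigns a direction of $Z_k$ to every sequence $(S_1,\dots,S_{k-1})$, where $S_l$ is a segment of $Z_l$ tagged with its direction. Alice holds the odd tables and Bob the even ones.

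A *level-$k$ box* is a sequence $(S_1,\dots,S_k)$ in which each $S_l$ has direction $F_l(S_1,\dots,S_{l-1})$. We identify it with $S_1\times\dots\times S_k\times Z_{k+1}\times\dots\times Z_L$. The boxes of each level partition $Z$ into equal parts, and together they form a tree. Levels $-1$ and $0$ each have the single box $Z$. For $z\in Z$ we write $h_k(z)=h_v(z_k)$, where $v$ is the value of $F_k$ at the level-$(k-1)$ box containing $z$.

**The matrix.** Each $z\in Z$ carries one row of Alice, one row of Bob, and two columns. All of Alice's rows come first.

A *route of length $k$* from a row at $z$ to a column at $z'$ is a sequence of segments $(S_1,\dots,S_k)$ with directions $u_1,\dots,u_k$. Here $-1\le k<L$, and $k$ is even for Alice's rows and odd for Bob's. For $1\le l\le k$ we require:

- $z_l,z'_l\in S_l$;
- if $l\equiv k\pmod 2$, then $z'_l$ is the successor of $z_l$ in $S_l$;
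- if $l\not\equiv k\pmod 2$, then $u_l=F_l(S_1,\dots,S_{l-1})$.

So a player follows their own tables and guesses the other player's. Every pair is joined by the empty route, of length $0$ or $-1$. With $u_{k+1}=F_{k+1}(S_1,\dots,S_k)$, the *payoff* of the route is
$$\sum_{1\le l\le k,\ l\equiv k}\kappa_l\;-\sum_{1\le l\le k+1,\ l\not\equiv k}\tau_l\,h_{u_l}(z'_l).$$
Let $\log A_{ij}$ be the largest payoff of a route from $i$ to $j$. Each player's rows depend only on that player's tables. Also $|\log A_{ij}|\le4m\tau_1$, so $\Lambda\le(\log n)^{10}$ by (1).

**Proposition 1.** *There is a constant $c_0>0$ with the following property. Let $1\le R\le\min\{L-1,c_0\varepsilon^{-2}\}$, and let $XA\,\mathrm{diag}(e^y)$ be an $\varepsilon$-scaling for uniform marginals. Then for at least $90\%$ of the level-$(R-1)$ boxes $K$, the function*
$$j\mapsto y_j-\sum_{l\le R}\tau_lh_l(j)$$
*is within $\tau_R/10$ of a constant on at least $90\%$ of the columns of $K$.*

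The rest of this section proves Proposition 1.

### 4.2 What a row prefers

The *mass* of a set of rows or columns is its size divided by $n$. The *score* of a route to $j$ is its payoff plus $y_j$. A route from $i$ is *good* if its score is within $\tau_{L+1}$ of the best score from $i$.

Normalizing the rows changes the column sums by at most the row error, so $\|c(B_y)-c\|_1\le\varepsilon$. Entries of $B_y$ with no good route are at most $r_in^{-3}$. Move their mass to a best column of the same row. This gives $P\in\mathcal U_r$ with
$$\|c(P)-c\|_1\le\bar\varepsilon:=\varepsilon+1/L .$$
Fix a good route for each pair in the support of $P$.

At level $l$, a column has *index* $\lfloor h_l\rfloor$, and a row has index $\lfloor h_l\rfloor+1\bmod m$. A *$k$-block*, for $k\ge-1$, is specified by a level-$k$ box and by indices at the positive levels $k,k-2,\dots$. It consists of the columns of that box with these indices, together with the rows with these indices that belong to Alice if $k$ is even and to Bob if $k$ is odd. Its *parent* is the $(k-2)$-block containing it.

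The mass of a box or block is that of its columns. We use two facts throughout.

- The rows of a block have half the mass of the block.
- Within any box, the indices at all levels are independent and uniform. Within a level-$(k-1)$ box, the $(k-1)$-block and the $k$-block of a random column are independent.

A route is *true up to $l$* if it has length at least $l$ and its first $l$ segments form a box. When considering level $k$, where $1\le k<L$, we write
$$\tau=\tau_k,\qquad\kappa=\kappa_k,\qquad\sigma=\tau/m^2,\qquad d_j=y_j-\sum_{l\le k}\tau_lh_l(j).$$
The *height* $\mathrm{ht}$ of a $(k-1)$-block or a $k$-block is the maximum of $d_j$ over its columns. For a $(k-2)$-block $\beta$, put
$$W(\beta)=\max_{j\in\beta}\big(d_j+\tau h_k(j)\big).$$

**Lemma 4.** *Consider a good route from $i$ to $j$.*

*(a) If $i$ is in a $(k-1)$-block $\alpha$ and the route is true up to $k-1$, then $j\in\alpha$ and $d_j\ge\mathrm{ht}(\alpha)-\sigma$.*

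*(b) Let $i$ be in a $k$-block $\gamma$ with parent $\beta$ and level-$k$ index $a$, inside the level-$(k-1)$ box $K$. Suppose the route is true up to $k-2$. Put $\bar h=h_k(i)+1$, and let $M=\max\{W(\beta),\ \kappa+\tau\bar h+\mathrm{ht}(\gamma)\}$ if $a\ge1$ and $M=W(\beta)$ if $a=0$. Then $j\in\beta$, and one of the following holds.*

- *The route* stops*: it has length $k-2$, and $M-\sigma\le d_j+\tau h_k(j)\le W(\beta)$.*
- *The route* continues*: $j\in K$ and $\kappa+d_j+\tau h_k(j)\ge M-\sigma$.*

*Suppose also that $a\ge1$. Then a continuing route either is true up to $k$, with $j\in\gamma$ and $h_k(j)=\bar h$, or has $\bar h-1\le h_k(j)\le\bar h-1/2$. In particular its column has index $a$ or $a-1$. Whether the route stops or continues, $d_j\ge\mathrm{ht}(\gamma)-\sigma$.*

*Proof.* Let $l$ have the parity of the routes from $i$, and suppose that some route from $i$ is true up to $l$. Every such route ends in the $l$-block of $i$. Each column $j'$ of that block is reached by a true route of length $l$, with score
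$$C_l+y_{j'}-\sum_{t\le l+1}\tau_th_t(j'),\qquad C_l=\sum_{1\le t\le l,\ t\equiv l}\big(\kappa_t+\tau_t(h_t(i)+1)\big).$$
A longer route to $j'$ that is true up to $l$ scores at most $\kappa_{l+2}+\kappa_{l+4}+\cdots$ more.

Taking $l=k-1$ gives (a). Taking $l=k-2$, and also $l=k$ when $a\ge1$, shows that the best score is at least $C_{k-2}+M-m\tau_{k+1}$. This gives the two inequalities in (b). In each case the error terms total at most $5m\tau_{k+1}\le\sigma$.

A continuing route follows the player's own table at level $k-1$, so $j\in K$. If its direction at level $k$ is wrong, Lemma 3(2) bounds $h_k(j)$. The last claim follows from $h_k(j)\le\bar h$ for continuing routes and from $\kappa>m\tau$ for stopping routes. ∎

### 4.3 Sorting the blocks

We now label blocks from the top down, in steps $k=1,\dots,R$. This procedure is only part of the analysis.

A block is *open*, *captured* or *emptied*, and it may also be *marked*. It is *sound* if it is open and unmarked. The $(-1)$-block and the $0$-block start sound. A block inherits its parent's mark, and it inherits its parent's state if that state is not open.

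Step $k$ acts on a level-$(k-2)$ box $J$ and its children $K$, unless an ancestor of $J$ has halted. Let $\mathrm{loss}(J)$ be the fraction of $(k-2)$-blocks of $J$ that are not open, plus the corresponding fraction of $(k-1)$-blocks.

For a real number $p$, an open $(k-2)$-block $\beta$ of $J$ and an index $a$, put
$$w=W(\beta)-p-\tau a .$$
Think of $p$ as the typical value of $d$ in a child. If $w<0$, the columns with index $a$ cannot reach the value $p$. If $w>\kappa$, the rows with index $a$ prefer to stop.

Let $\mathrm{cap}_\beta(p)$ be the fraction of indices $a$ with $w<0$, and $\mathrm{emp}_\beta(p)$ the fraction with $w>\kappa$. Both are $0$ if $\beta$ is not open. Let $\mathrm{cap}(p)$ and $\mathrm{emp}(p)$ be their averages over $\beta$. The function $\mathrm{cap}$ is nondecreasing, $\mathrm{emp}$ is nonincreasing, and their jumps are at most $1/m$.

**Halting.** The box $J$ halts if $\mathrm{loss}(J)>10^{-4}$. Otherwise it halts, and is called *spread*, if $\mathrm{cap}(p)$ and $\mathrm{emp}(p)$ both exceed $10^{-3}$ for some $p$.

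If $J$ does not halt, choose $p^+$ and $p^-$ with $\mathrm{cap}(p^+)$ and $\mathrm{emp}(p^-)$ in $[0.01,0.02]$. Then $\mathrm{emp}(p^+)\le10^{-3}$, $\mathrm{cap}(p^-)\le10^{-3}$ and $p^-<p^+$.

**States.** For each child $K$, take a median of the heights of its $(k-1)$-blocks, and let $p=p(K)$ be the nearest point of $[p^-,p^+]$. A $k$-block in $K$ with an open parent is captured if $w<0$, emptied if $w>\kappa$, and open otherwise. Thus
$$\mathrm{loss}(K)=\mathrm{loss}(J)+\mathrm{cap}(p(K))+\mathrm{emp}(p(K)). \tag{2}$$
Within $K$ the states depend only on the indices, so they form the same pattern in all children of $K$.

**Marks.** The child $K$ is *spoiled* if $J$ is spoiled, or if the marked fraction of $(k-1)$-blocks of $K$ plus the marked fraction of $(k-2)$-blocks of $J$ exceeds $10^{-4}$. No new marks are made in a spoiled box.

In an unspoiled child, choose $\theta^-\in[p-\tau/10,p-\sigma]$ and $\theta^+\in[p+\sigma,p+\tau/10]$. By pigeonhole we may require that, for each threshold, the fractions of $(k-1)$-blocks and of $k$-blocks with height within $\sigma$ of it sum to at most $2/m$. Then mark blocks in the following order.

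1. Mark as *borderline* the blocks with height within $\sigma$ of a threshold. Also mark as borderline the $k$-blocks that have an open parent and satisfy $a=0$, $|w|\le3\tau$ or $|w-\kappa|\le3\tau$.
2. Among the $(k-1)$-blocks and $k$-blocks that are still sound, mark as *high* those above $\theta^+$, and as *low* those below $\theta^-$.

The blocks that remain sound have heights in $(\theta^-+\sigma,\theta^+-\sigma)$.

After each step, a row has one current block and a column has two. A row is *in play* if its block is open. A column is *in play* if at least one of its blocks is open and neither is captured. A column is *clean* if it is in play, its blocks are unmarked, and its current box is not spoiled. None of these properties can be regained once lost.

We collect two sets of columns over all steps.

- $\mathcal H$ receives all columns of borderline blocks, and the columns of newly marked high blocks that have $d_j>\theta^+$.
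- $\mathcal L$ receives the columns of newly marked low blocks that were clean before the step and whose $k$-block is not captured.

### 4.4 Few blocks are marked

Consider a pair with $P_{ij}>0$ and $j\notin\mathcal H$. Call it *on track* if the block of $i$ is sound, the box of $i$ is not spoiled, the route is true up to the level of that block, and $j$ is in play. Initially every such pair is on track.

**Lemma 5.** *Suppose the pair is on track before step $k$, and that this step is carried out in the child $K$ containing $i$.*

*(a) The block of $i$ is not marked high.*

*(b) If $K$ is unspoiled and the block of $i$ is sound after the step, then the pair stays on track, $j\in K$, and $\theta^-<d_j<\theta^+$. In particular $j$ is not added to $\mathcal L$.*

*(c) If $K$ is spoiled, or if the block of $i$ becomes captured or emptied without being marked, then $j$ is not added to $\mathcal L$ and is not clean after the step.*

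*Proof.* We first note that the conclusion of (c) holds for any column that lies in a spoiled child, or lies in a captured $k$-block, or has $d_j>\theta^+$ in its child. In the last case, neither of its blocks is sound or low.

*The row is in a $(k-1)$-block $\alpha$.* By Lemma 4(a), $j\in\alpha\subseteq K$ and $d_j\ge\mathrm{ht}(\alpha)-\sigma$. This proves (c). If $\alpha$ were marked high, $j$ would be in $\mathcal H$, which proves (a).

If $\alpha$ stays sound, then $\theta^-<d_j<\theta^+$. A newly captured block that is not borderline has height at most $p+w<p-3\tau$, so it does not contain $j$. Hence $j$ stays in play, which proves (b).

*The row is in a $k$-block $\gamma$ that is high or sound, and $K$ is unspoiled.* Then $3\tau<w<\kappa-3\tau$ and $\mathrm{ht}(\gamma)>p-\tau/10$. It follows that $W(\beta)<M-\sigma$, so the route continues. The column has index $a$ or $a-1$ in $\beta\cap K$, so its $k$-block is open and has a sound parent.

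If $\gamma$ is high, then $d_j\ge\mathrm{ht}(\gamma)-\sigma>\theta^+$. If the route is not true up to $k$, then $d_j\ge\mathrm{ht}(\gamma)+\tau/2-\sigma>\theta^+$. In either case the $k$-block of $j$ is high or borderline and $j\in\mathcal H$, a contradiction. So $\gamma$ is sound and the route is true up to $k$. Then $j\in\gamma$ and $d_j\ge \mathrm{ht}(\gamma)-\sigma$, which proves (a) and (b).

*The row is in a $k$-block $\gamma$, and the hypothesis of (c) holds.* Suppose first that the route stops, ending in a child $K'$. We may assume that $K'$ is unspoiled and that the $k$-block of $j$ is not captured. That block is not borderline, so it has $w>3\tau$. Hence
$$d_j\ge W(\beta)-\tau h_k(j)-\sigma>p(K')+\tau .$$

Suppose instead that the route continues. Then $j\in K$, and we may assume that $K$ is unspoiled. If $\gamma$ is captured, then $w<-3\tau$, so the $k$-block of $j$ is captured too. If $\gamma$ is emptied, then $w>\kappa+3\tau$, so
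$$d_j\ge W(\beta)-\kappa-\tau\bar h-\sigma>p+\tau .$$
In every case the opening observation applies. ∎

The next lemma is where it matters that errors are not amplified from one level to the next.

**Lemma 6.** *The marked blocks and the spoiled boxes cover a total mass $O(\bar\varepsilon)$, with a constant independent of $R$.*

*Proof.* Let $\xi_b,\xi_h,\xi_l$ be the total masses of the blocks marked borderline, high and low. Each step marks at most 15 indices per parent block, and a further fraction $4/m$ near the thresholds. So $\xi_b\le19R/m\le19\bar\varepsilon$.

We use the following inequalities for $x,x'\in[0,1]$:
$$xx'\le\tfrac13(x+x')\ \text{ if }x\le\tfrac12,\qquad xx'\le0.4976\,(x+x')\ \text{ if }x'\le0.99. \tag{3}$$
In an unspoiled child $K$, at most a fraction $2\cdot10^{-4}$ of either player's blocks is unsound before the step.

*High blocks.* Let $x$ and $x'$ be the fractions of $(k-1)$-blocks and $k$-blocks of $K$ that are marked high. Consider a column that is added to $\mathcal H$ and is not in a borderline block. One of its blocks is high. The other is high, previously unsound, or newly emptied. By independence, such columns form a fraction of $K$ of at most
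$$xx'+2\cdot10^{-4}(x+x')+x\,\mathrm{emp}(p).$$
If $p\ne p^+$, then $x\le1/2$ and $\mathrm{emp}(p)\le0.02$. If $p=p^+$, then $x'\le0.99$ and $\mathrm{emp}(p)\le10^{-3}$. By (3), the fraction is at most $0.499(x+x')$ in both cases.

Thus $\mathcal H$ has mass at most $0.499\xi_h+\xi_b$. By Lemma 5(a), it receives everything sent by the rows of high blocks, whose mass is $\xi_h/2$. Hence $\xi_h\le1000(\xi_b+\bar\varepsilon)$.

*Low blocks.* Now let $x$ and $x'$ be the fractions marked low. The columns added to $\mathcal L$ form a fraction of $K$ of at least
$$(1-2\cdot10^{-4})(x+x')-x\,\mathrm{cap}(p)-xx'.$$
If $p\ne p^-$, then $x\le1/2$ and $\mathrm{cap}(p)\le0.02$. If $p=p^-$, then $x'\le0.99$ and $\mathrm{cap}(p)\le10^{-3}$. By (3), the fraction is at least $0.501(x+x')$.

No column is added twice, so $\mathcal L$ has mass at least $0.501\xi_l$. By Lemma 5(b,c), rows that are never marked send nothing to $\mathcal L\setminus\mathcal H$. Therefore
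$$0.501\,\xi_l-\mathrm{mass}(\mathcal H)\le\tfrac12(\xi_l+\xi_h+\xi_b)+\bar\varepsilon ,$$
and $\xi_l=O(\bar\varepsilon)$.

Finally, the maximal spoiled boxes are disjoint, so their total mass is at most $10^4(\xi_b+\xi_h+\xi_l)$. ∎

### 4.5 Few blocks are captured or emptied

Delete from $P$ every entry whose row or column ever lies in a marked block or a spoiled box. Call the result $\tilde P$. Define a signed measure $\nu$ on the rows and columns by
$$\nu_i=r_i-r_i(\tilde P),\qquad\nu_j=c_j(\tilde P)-c_j .$$
By Lemma 6, $\|\nu\|_1\le\delta$, where $\delta$ is a constant multiple of $\bar\varepsilon$.

By Lemma 5, a pair in the support of $\tilde P$ stays on track, with both ends in the same box, as long as its row is in play. If the row leaves play at step $k$, then so does the column, and both lie in the same $(k-2)$-block. Consequently no entry of $\tilde P$ has exactly one end in either of the following sets:

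- the rows and columns of a child $K$ that are in play after step $k$;
- the rows and columns of a $(k-2)$-block that leave play at step $k$.

For any such set $\Sigma$,
$$\text{mass of the rows of }\Sigma-\text{mass of the columns of }\Sigma=\nu(\Sigma). \tag{4}$$

**Lemma 7.** *The spread boxes have total mass $O(\delta)$.*

*Proof.* Let $J$ be spread, with witness $p$. Choose $\theta$ within $\tau/10$ of $p$ so that the fractions of $(k-1)$-blocks and $k$-blocks of $J$ with height within $\sigma$ of $\theta$ sum to at most $2/m$.

In each child, select the open $(k-1)$-blocks of height above $\theta+\sigma$, and let $x$ be their fraction. Also select the $k$-blocks that have an open parent, have $a\ge1$, and have either height above $\theta+\sigma$ or $w>\kappa+3\tau$. Let $x'$ be their fraction. Blocks with $w<-3\tau$ are not selected, so $\min\{x',1-x'\}\ge10^{-3}-4/m$.

By Lemma 4, $\tilde P$ sends the selected rows only to columns of $J$ with $d_j>\theta$. For rows with $w>\kappa+3\tau$ whose route stops, this uses $\kappa=2m\tau$. Both blocks of such a column have height above $\theta$. So, averaged over the children, these columns form a fraction at most $xx'+10^{-4}+3/m$.

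The selected rows have relative mass $(x+x')/2$, and
$$\tfrac12(x+x')-xx'\ge\tfrac12\min\{x',1-x'\}.$$
For large $m$ it follows that $|\nu|(J)\ge10^{-4}\,\mathrm{mass}(J)$. Spread boxes are disjoint, so the lemma follows. ∎

For a child $K$ at step $k$, let $g(K)$ be the mass of its rows in play after the step, minus that of its columns in play, divided by $\mathrm{mass}(K)$. At level $-1$ put $g=0$. We write $\mathbb E_K$ and $\mathbb E_\beta$ for averages over the children and the $(k-2)$-blocks of $J$.

**Lemma 8.** *Suppose $J$ does not halt, and let $\Sigma_J$ be the set of its rows and columns that leave play at step $k$. Then*
$$\mathbb E_K\,\mathrm{loss}(K)-\mathrm{loss}(J)\le6\,\mathbb E_K|g(K)-g(J)|+3\,\frac{|\nu|(\Sigma_J)}{\mathrm{mass}(J)} .$$

*Proof.* Before the step, the states form the same pattern in all children. So each child starts with imbalance $g(J)$, and all children have the same fractions $o$ and $e$ of open and emptied $(k-1)$-blocks.

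Capturing a fraction $t$ of the $k$-blocks removes from play rows of relative mass $t/2$ and columns of relative mass $t(o+e)$. Emptying them removes $t/2$ and $te$. Hence $g(K)-g(J)=f(p(K))$, where
$$f=\mathbb E_\beta f_\beta,\qquad f_\beta=(o+e-\tfrac12)\,\mathrm{cap}_\beta-(\tfrac12-e)\,\mathrm{emp}_\beta .$$
Both coefficients exceed $1/3$, so every $f_\beta$ is nondecreasing. Since $\kappa>m\tau$, the functions $\mathrm{cap}_\beta$ and $\mathrm{emp}_\beta$ are never both positive. Thus $\mathrm{cap}_\beta+\mathrm{emp}_\beta\le3|f_\beta|$.

Applying (4) to the part of $\Sigma_J$ in each $\beta$ gives
$$\mathbb E_\beta\big|\mathbb E_Kf_\beta(p(K))\big|\le|\nu|(\Sigma_J)/\mathrm{mass}(J).$$

Let $p_*$ be a median of $p(K)$. The differences $f_\beta(p(K))-f_\beta(p_*)$ have the same sign for all $\beta$, and $f(p_*)$ is a median of $f(p(K))$. Therefore
$$\mathbb E_\beta\mathbb E_K|f_\beta(p(K))-f_\beta(p_*)|=\mathbb E_K|f(p(K))-f(p_*)|\le\mathbb E_K|f(p(K))| .$$

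Every random variable $U$ and constant $t$ satisfy $\mathbb E|U|\le2\mathbb E|U-t|+|\mathbb EU|$. Apply this to $U=f_\beta(p(K))$ and $t=f_\beta(p_*)$, average over $\beta$, and use (2). ∎

We also need a standard square function estimate in the style of Burkholder [Bur66]. Its proof is in the Appendix.

**Lemma 9.** *Let $G_0,\dots,G_R$ be a nonnegative supermartingale, where $G_0\le\lambda$ is constant. Let $T\le R$ be a stopping time with $G_k\le\lambda$ for all $k<T$. Then*
$$\mathbb E\sum_{k=1}^T|G_k-G_{k-1}|\le\sqrt{2R\lambda G_0}+G_0 .$$

*Proof of Proposition 1.* Follow a uniformly random branch of the tree, and let $K_k$ be its level-$(k-1)$ box. Write $\nu=\nu^+-\nu^-$. Let $G^\pm_k$ be the $\nu^\pm$-measure of the rows and columns of $K_k$ that are in play after step $k$, divided by $\mathrm{mass}(K_k)$. Freeze both processes if the branch halts.

The set in play only shrinks, so $G^+$ and $G^-$ are nonnegative supermartingales with $G_0^++G_0^-\le\delta$. By (4), $g(K_k)=G_k^+-G_k^-$.

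Put $\lambda=1000\delta$. Let $T$ be the first $k$ such that $k=R$, or $K_k$ halts, or $G_k^++G_k^->\lambda$. The sets $\Sigma_J$ are disjoint, so Lemmas 8 and 9 give
$$\mathbb E\,\mathrm{loss}(K_T)\le6\big(2\sqrt{2R\lambda\delta}+\delta\big)+3\delta=O(\delta\sqrt R).$$

There are three ways for the branch to fail.

- $\mathrm{loss}(K_T)>10^{-4}$. This has probability $O(\delta\sqrt R)$ by Markov's inequality.
- $K_T$ is spread. This has probability $O(\delta)$ by Lemma 7.
- $G_T^++G_T^->\lambda$. This has probability at most $10^{-3}$ by optional stopping.

Now $\delta\sqrt R=O(\sqrt{c_0}+L^{-1/2})$. For small $c_0$ and large $b$, the branch therefore completes step $R$ with loss at most $10^{-4}$ with probability at least $0.998$.

The columns that receive nothing from $\tilde P$ have mass at most $\delta$. So at least $99\%$ of all columns belong to a pair that is on track after step $R$. By Lemma 5(b), each of them satisfies $|d_j-p(K)|\le\tau_R/10$, where $K$ is its level-$(R-1)$ box. Markov's inequality completes the proof. ∎

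## 5. Proof of Theorem 3

It remains to show that a few passes reveal almost nothing about the deep pointers. The argument is a round elimination of the kind introduced for pointer chasing in [NW93].

Choose all table entries independently and uniformly. Consider a deterministic protocol with messages $M_1,M_2,\dots$, each of at most $n2^{b/4}$ bits, in which $M_k$ is sent by the holder of $F_k$. Append to $M_k$ the values of $F_k$ at all level-$(k-1)$ boxes. The sender can do this, because the earlier appended values determine those boxes.

Let $\Pi_k$ be the augmented transcript after $k$ messages. It determines the level-$k$ boxes. Let $\zeta_k$ be the expected total variation distance between the law of $F_{k+1}(K)$ given $\Pi_k$ and the uniform law, where $K$ is a uniformly random level-$k$ box.

**Lemma 10.** *For $0\le k<L$, we have $\zeta_k\le k\,2^{-b/4}$.*

*Proof.* Clearly $\zeta_0=0$. The two players' inputs remain independent given a transcript, and $F_{k+1}$ belongs to the receiver of $M_k$. So $F_{k+1}$ has the same law given $\Pi_k$ as given $\Pi_{k-1}$.

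Fix a level-$(k-1)$ box $J$ and a direction $u$. Let $\Gamma(J,u)\in[0,1]$ be the distance from uniform of $F_{k+1}(J,S)$ given $\Pi_{k-1}$, averaged over the $u$-segments $S$. Then
$$\zeta_k=\mathbb E\,\Gamma(J,F_k(J))\le\zeta_{k-1}+\mathbb E\,\Gamma(J,u),$$
where $u$ is uniform and independent in the last term.

By (1), that term averages over
$$D=2^{b_k}\prod_{l\le k}\frac{|Z_l|}m\ \ge\ \frac{n\,2^{6b/7}}{2b^2}$$
distinct entries of $F_{k+1}$. The prior is a product measure. So for each value of $\Pi_{k-1}$, the divergences of these entries from uniform sum to at most the divergence of the whole table.

The expectation of the latter divergence is the mutual information between $F_{k+1}$ and $\Pi_{k-1}$. It is at most the length of $\Pi_{k-1}$, and hence at most $Ln(2^{b/4}+b^2)$. By the inequalities of Pinsker and Jensen,
$$\mathbb E\,\Gamma(J,u)\le\sqrt{Ln(2^{b/4}+b^2)/D}\le2^{-b/4}$$
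for large $b$. ∎

*Proof of Theorem 3.* Let $R=\min\{L-1,\lfloor c_0\varepsilon^{-2}\rfloor\}$, which is at least $1$ when $c_*$ is small. Suppose the algorithm makes at most $(R-1)/2$ passes. Fix its random bits so that it succeeds with probability at least $1/2$ over the tables.

Alice and Bob simulate it by handing over the memory after their rows. This takes two messages per pass, each of at most $n2^{b/4}$ bits by (1). Hence the output $y$ is a function of $\Pi_{R-1}$.

For each level-$(R-1)$ box $K$, guess a direction $v$ such that
$$y_j-\sum_{l<R}\tau_lh_l(j)-\tau_Rh_v(z_R)$$
is within $\tau_R/10$ of a constant on at least $90\%$ of the columns $j$ of $K$, where $z$ is the position of $j$. By Lemma 3(3), at most one direction qualifies. If none does, guess arbitrarily.

The guesses are functions of $\Pi_{R-1}$. By Lemma 10, the expected fraction of them equal to $F_R(K)$ is at most $2^{-b}+L2^{-b/4}$. By Proposition 1, it is at least $0.45$. For large $b$ this is a contradiction.

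The algorithm therefore makes at least $R/2$ passes. Since $L=\Theta(\log\log n/\log\log\log n)$, the theorem follows. ∎

## Appendix A. Omitted proofs

### A.1 Proof of Lemma 3

A random word in $[16]^b$ agrees with a fixed word in more than $b/2$ places with probability at most $2^b16^{-b/2}=2^{-b}$. A greedy choice therefore gives $2^b$ words that pairwise agree in at most $b/2$ places. Their graphs are sets $T_u\subseteq[b]\times[16]$ with $|T_u|=b$ and $|T_u\cap T_v|\le b/2$.

Let $Z=\mathbb Z_{mb}^{[b]\times[16]}$ and
$$h_u(z)=\frac1b\Big(\sum_{t\in T_u}z_t\bmod mb\Big).$$
The $u$-segments are the sequences $(z+a\mathbf 1_{T_u})_{0\le a<m}$ with $h_u(z)<1$. They partition $Z$.

Adding $\mathbf 1_{T_u}$ increases $h_v$ by $|T_u\cap T_v|/b$ modulo $m$, which gives (1) and (2). Some coordinate lies in $T_u\setminus T_v$. So, given $h_v(z)$, the value $h_u(z)$ is uniform on $\{0,1/b,\dots,m-1/b\}$, which gives (3). ∎

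### A.2 Proof of Lemma 9

The process $U_k=\lambda-\min\{G_k,\lambda\}$ is a submartingale with values in $[0,\lambda]$. Hence $\mathbb E(U_k-U_{k-1})^2\le\mathbb EU_k^2-\mathbb EU_{k-1}^2$, and these terms sum to at most $\lambda^2-(\lambda-G_0)^2\le2\lambda G_0$. By Cauchy–Schwarz,
$$\mathbb E\sum_{k=1}^R|U_k-U_{k-1}|\le\sqrt{2R\lambda G_0}.$$
For $k<T$, the increments of $G$ and $U$ have the same absolute value. At $k=T$ their absolute values differ by at most $G_T$, and $\mathbb EG_T\le G_0$. ∎
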